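# Concavity of the Gaussian Kikuchi approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the reweighted Kikuchi entropy of a Gaussian model, which is a weighted sum of log principal minors of a covariance matrix. Loh and Wibisono gave linear inequalities on the weights that guarantee concavity. We show that, from four variables on, a Gaussian entropy can be concave while violating them. Among the inequalities indexed by graphs, exactly those indexed by cographs remain necessary. Our main result is that cographs determine, up to a universal constant, the largest curvature of any pairwise entropy relative to the joint entropy. We also prove that testing Gaussian concavity is coNP-hard for regions of size at most five. Finally, when all regions of size $k$ carry random signs, the weight needed on the full region is of order $n^{(k+1)/2}$, whereas the known condition requires order $n^k$.

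## 1 Introduction

Variational methods for graphical models estimate a log partition function by replacing the joint entropy with a weighted sum of entropies over regions [22]. Some of the weights are usually negative, so the objective may have several local optima. It is therefore useful to know which weights make it concave.

The standard way to prove concavity is to regroup the sum into entropies and conditional entropies with nonnegative coefficients [12, 18]. Loh and Wibisono [16] showed that this is possible whenever every upward-closed family of regions has nonnegative total weight, and that for discrete two-layer models this condition is necessary. For discrete variables on large alphabets, necessity on every region graph follows from a theorem of Ibinson, Linden and Winter [13]. They used secret sharing to prove that monotonicity generates all linear inequalities between relative entropies of marginals, both classical and quantum.

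In this paper, we ask whether the same condition governs Gaussian models. Equivalently, which products of powers of principal minors are log-concave on positive definite matrices? The classical examples are ratios of nested minors [6], which correspond to conditional entropies. Watanabe and Fukumizu [21] found that the unweighted Bethe entropy is concave on the same graphs in the Gaussian and discrete cases. Work on bounded ratios of principal minors [3, 11] has produced further inequalities, but these concern values rather than curvature. We know of no earlier concave example that violates the condition of [16].

We show that such examples exist, and that the condition can be too strong by a polynomial factor. The relevant combinatorial objects are *cographs*, the graphs with no induced path on four vertices. Our main theorem resembles Grothendieck's inequality: a supremum over covariance matrices of any dimension is within a constant factor of a maximum over cographs. It yields a spectral condition for concavity that exploits cancellation between regions of equal size, which conditional entropies cannot do. It also yields linear inequalities for Gaussian relative entropies that do not follow from monotonicity.

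Section 2 fixes notation, and Section 3 states the main results. Section 4 treats the complexity of testing concavity, and Section 5 finds the order of the concavity threshold for random weights. The longer proofs are in the Appendix.

## 2 Background and problem setup

Let $V=\{1,\dots,n\}$, and let $R$ be a collection of nonempty subsets of $V$, called *regions*. For a family $S$ of nonempty subsets of $V$, its set of *forebears* is
$$\mathcal F(S):=\{r\in R: r\supseteq s\text{ for some }s\in S\}.$$
Given weights $\rho\in\mathbb R^R$ and $R'\subseteq R$, we write $\rho(R'):=\sum_{r\in R'}\rho_r$.

We identify a graph on $V$ with its edge set. The following are equivalent definitions of a cograph $\Gamma$ [5]:

- $\Gamma$ has no induced path on four vertices.
- Every set of at least two vertices splits into two nonempty parts joined by all possible edges or by none.
- There is a rooted binary tree (a *cotree*) with leaf set $V$ and internal nodes labeled *join* or *union*, such that $ij\in\Gamma$ exactly when the lowest common ancestor of $i$ and $j$ is a join node.

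### 2.1 Gaussian Kikuchi approximation

For a density proportional to $\exp(-\frac12x^\top\Theta x)$, the partition function satisfies
$$2\log Z(\Theta)=n\log(2\pi e)+\sup_{\Sigma\succ0}\{-\langle\Theta,\Sigma\rangle+\log\det\Sigma\}.$$
The reweighted Kikuchi approximation replaces $\log\det\Sigma$ by
$$H(\Sigma;\rho):=\sum_{r\in R}\rho_r\log\det\Sigma_r,$$
where $\Sigma_r$ is the principal submatrix indexed by $r$. Its domain is the convex cone $\mathbb S_R$ of symmetric matrices with $\Sigma_r\succ0$ for all $r\in R$. The condition of Loh and Wibisono is
$$\rho(\mathcal F(S))\ge0,\qquad\forall S\subseteq R.\tag{1}$$

### 2.2 Curvature and relative entropy

For a symmetric matrix $\Delta$, define the *curvature* of a region by
$$J_r:=-\frac{d^2}{dt^2}\log\det(\Sigma+t\Delta)_r\Big|_{t=0}=\operatorname{tr}\big((\Sigma_r^{-1}\Delta_r)^2\big).$$
Then $H$ is concave if and only if $\sum_r\rho_rJ_r\ge0$ for all $\Sigma\in\mathbb S_R$ and all $\Delta$.

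If $\Sigma\succ0$, we may write $\Sigma_{ij}=v_i^\top v_j$ and $\Delta_{ij}=v_i^\top Dv_j$, for a basis $v_1,\dots,v_n$ and a symmetric matrix $D$. Let $P_r$ be the orthogonal projection onto $L_r:=\operatorname{span}\{v_i:i\in r\}$. Then
$$J_r=\|P_rDP_r\|_F^2,\qquad J_V=\|D\|_F^2.\tag{2}$$
Applying (2) to a block $\Sigma_s$ shows that $0\le J_r\le J_s$ when $r\subseteq s$. The families $\{r:J_r>t\}$ are thus upward closed. Since $\sum_r\rho_rJ_r=\int_0^\infty\rho(\{r:J_r>t\})\,dt$, condition (1) is sufficient for concavity in the Gaussian setting too.

When $V\in R$, concavity is also equivalent to
$$\sum_r\rho_r\operatorname{KL}(p_r\|p_r')\ge0\quad\text{for all nondegenerate Gaussians }p,p'.\tag{3}$$
Indeed, if the means agree, the left side is the Bregman divergence of $-H/2$. A difference $a$ in the means adds the derivative at $t=0$ of $\frac12H(\Sigma'+taa^\top;\rho)$, where $\Sigma'$ is the covariance of $p'$. For concave $H$ this term is nonnegative, because the derivative is nonincreasing in $t$ and tends to zero as $t\to\infty$.

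## 3 Main results and consequences

We first determine which of the inequalities (1) indexed by graphs are necessary. We then show that these inequalities control all pairwise entropies.

### 3.1 Necessary conditions for concavity

The following result is proved in Appendix A.1.

**Theorem 1.** *If $H(\cdot;\rho)$ is concave on $\mathbb S_R$, then $\rho(\mathcal F(S))\ge0$ whenever*

*(i) $S$ consists of one set, or*

*(ii) $S$ consists of any number of singletons together with the edges of a cograph.*

In the Bethe case, where only singletons are properly contained in other regions, each $\mathcal F(S)$ is a disjoint union of families of these two kinds. When $n\le3$, the minimal members of any $S$ satisfy (i) or (ii). This gives:

**Corollary 1.** *In the Bethe case, and also when $n\le3$, the Gaussian entropy is concave if and only if (1) holds.*

The equivalence fails at $n=4$.

**Theorem 2.** *The function*
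$$2.999\log\det\Sigma+\log\frac{\det\Sigma_{\{1,3\}}\det\Sigma_{\{1,4\}}\det\Sigma_{\{2,4\}}}{\det\Sigma_{\{1,2\}}\det\Sigma_{\{2,3\}}\det\Sigma_{\{3,4\}}}$$
*is concave on $4\times4$ positive definite matrices. Consequently, if $R$ contains all sets of sizes two and four and $\Gamma$ is a graph, then $\rho(\mathcal F(\Gamma))\ge0$ is necessary for concavity if and only if $\Gamma$ is a cograph.*

Condition (1) would require the coefficient $3$. The proof is in Appendix A.2, and the constant is not optimized.

The path on four vertices is also the classical obstruction to ideal secret sharing [2]. In that setting, however, the only admissible connected graphs are the complete multipartite ones [4]. Gaussian variables realize all cographs because they can carry information at many scales.

### 3.2 Sufficient conditions for concavity

To measure the gap between (1) and concavity, let $\rho$ be supported on proper subsets of $V$, and define
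$$c(\rho):=\sup_{\Sigma\succ0,\ \Delta\ne0}\frac{-\sum_r\rho_rJ_r}{J_V}.$$
This is the least $c$ for which $c\log\det\Sigma+H(\Sigma;\rho)$ is concave. If all regions in the support have the same size, condition (1) holds exactly when $c$ is at least
$$c_0(\rho):=\sum_r\max(-\rho_r,0).$$
Positive weights are of no help in this bound. For weights on pairs, $\max\{c_0(\rho),c_0(-\rho)\}$ is the maximum of $|\rho(\Gamma)|$ over *all* graphs $\Gamma$. Our main result says that the true thresholds are governed by
$$\|\rho\|_{\rm co}:=\max\{|\rho(\Gamma)|:\Gamma\text{ is a cograph on }V\}.$$

**Theorem 3.** *There is a universal constant $K$ such that, for all $n\ge3$ and all weights $\rho$ on pairs,*
$$\|\rho\|_{\rm co}\le\max\{c(\rho),c(-\rho)\}\le K\|\rho\|_{\rm co}.$$
*In particular, $K\|\rho\|_{\rm co}\log\det\Sigma+H(\Sigma;\rho)$ is concave.*

The proof, in Appendix B, has two steps. An exact identity for random projections reduces the problem to bounded dimension. Random hyperplanes then express the curvatures as a signed average of cographs. By addition, the theorem also gives concave entropies on region graphs with many overlapping clusters: divide the pair weights among the clusters and apply it within each.

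Combining Theorem 3 with (3) gives the following inequality.

**Corollary 2.** *For all nondegenerate Gaussians $p,p'$ on $\mathbb R^n$ and all weights on pairs,*
$$\Big|\sum_{i<j}\rho_{ij}\operatorname{KL}(p_{ij}\|p'_{ij})\Big|\le K\|\rho\|_{\rm co}\operatorname{KL}(p\|p').$$

By duality, the vector of pairwise divergences lies in $K\operatorname{KL}(p\|p')$ times the convex hull of the vectors $\pm1_\Gamma$, with $\Gamma$ a cograph. For discrete distributions, this vector can equal $\operatorname{KL}(p\|p')\,1_\Gamma$ for any graph $\Gamma$ [13].

### 3.3 The cograph norm

Let $W$ be the symmetric matrix with zero diagonal and off-diagonal entries $\rho_{ij}$, and let $\|W\|_{\infty\to1}:=\max_{x,y\in[-1,1]^n}x^\top Wy$. The next two results are proved in Appendix C.

**Corollary 3.** *We have*
$$\tfrac14\|W\|_{\infty\to1}\le\|\rho\|_{\rm co}\le\lceil\log_{3/2}n\rceil\,\|W\|_{\infty\to1}.$$
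*In particular, $c(\rho)\le Kn\lceil\log_{3/2}n\rceil\,\|W\|_{\rm op}$.*

A semidefinite program approximates $\|W\|_{\infty\to1}$ within a constant factor [1]. Hence $\max\{c(\rho),c(-\rho)\}$ can be approximated within a factor $O(\log n)$ in polynomial time.

**Example 1.** Let $n\equiv1\pmod4$ be prime, and let $\rho_{ij}$ be the Legendre symbol of $i-j$ modulo $n$. Then $\|W\|_{\rm op}=\sqrt n$, so $c(\rho)=O(n^{3/2}\log n)$, while $c_0(\rho)=n(n-1)/4$.

Theorem 1 gives the one-sided bound $c(\rho)\ge\max_\Gamma(-\rho(\Gamma))$, with the maximum over cographs. This bound cannot be reversed up to a constant, so the absolute value in $\|\rho\|_{\rm co}$ is needed.

**Proposition 1.** *For infinitely many $n$, there are weights on pairs with*
$$c(\rho)\ge n^{0.08}\max_{\Gamma\ {\rm cograph}}(-\rho(\Gamma))>0.$$

## 4 Testing concavity

Condition (1) can be checked with one minimum cut computation, since it asks for an upward-closed family of minimum weight [19]. Gaussian concavity has no polynomial-time test unless P = NP.

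**Theorem 4.** *Given $R$ and rational weights $\rho$ written in binary, it is coNP-hard to decide whether $H(\cdot;\rho)$ is concave on $\mathbb S_R$, even if all regions have size at most five.*

The proof, in Appendix D, reduces from the problem of finding a largest cograph inside a given graph.

## 5 Random weights

The reduction to bounded dimension works for regions of any fixed size. It lets us determine the order of $c(\rho)$ for random weights.

**Theorem 5.** *Fix $k\ge2$. There are constants $a_k,b_k>0$ such that the following holds for $n\ge2k$. If $\rho$ assigns independent uniform signs to any $m$ regions of size $k$, then*
$$\mathbb E\,c(\rho)\le b_k\sqrt{mn}.$$
*If $m=\binom nk$, then also $\mathbb E\,c(\rho)\ge a_k\sqrt{mn}$.*

The proof is in Appendix E. Changing one sign changes $c(\rho)$ by at most $2$. For $m=\binom nk$, the bounded differences inequality therefore gives, with probability tending to one,
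$$c(\rho)=\Theta(n^{(k+1)/2})\qquad\text{and}\qquad c_0(\rho)=\Theta(n^k).$$
The upper bound also covers vector-valued variables of fixed dimension, by treating each coordinate as a vertex.

## 6 Discussion

We have shown that Gaussian Kikuchi entropies can be concave without being nonnegative combinations of entropies and conditional entropies. For weights on pairs, cographs identify the necessary inequalities exactly and the two-sided threshold up to a constant. We have not computed the best constant $K$ or the exact cone of concave weights for $n=4$.

One further question is whether Theorem 3 has an analogue for regions of size $k\ge3$, with an explicit class of hypergraphs in place of cographs. Another concerns accuracy. Our results enlarge the set of weights that give a concave problem, but they do not show that the new weights approximate the log partition function better.

## A Proofs for Section 3.1

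### A.1 Proof of Theorem 1

We adapt the secret sharing argument of [13], using a noisy form of span programs [15]. Take $a\in\mathbb R^n$ and a matrix $N$ with $n$ rows. Let $N_r$ consist of the rows indexed by $r$, and put
$$q_r:=\min\{|\beta|^2:N_r\beta=a_r\},$$
with $q_r=\infty$ if there is no solution. The singular value decomposition shows that $a_r^\top(N_rN_r^\top+tI)^{-1}a_r\to q_r$ as $t\downarrow0$.

Choose $\Sigma=aa^\top+NN^\top+tI$ and $\Delta=aa^\top$. By the Sherman–Morrison formula,
$$J_r=(a_r^\top\Sigma_r^{-1}a_r)^2\longrightarrow\Big(\frac{q_r}{1+q_r}\Big)^2,$$
where the limit is $1$ if $q_r=\infty$. It therefore suffices to find $a$ and $N$, depending on a parameter $M\to\infty$, such that $q_r\to\infty$ for $r\in\mathcal F(S)$ and $q_r\to0$ otherwise.

**Case (i).** For $S=\{\alpha\}$, take $a=1_\alpha$, and let $N$ have the columns $M(e_i-e_j)$ for $i,j\in\alpha$. If $r\supseteq\alpha$, then $q_r=\infty$, since every column sums to zero over $\alpha$. Otherwise, pick $j\in\alpha\setminus r$. Then $a$ agrees on $r$ with $\sum_{i\in\alpha\cap r}(e_i-e_j)$, so $q_r\le n/M^2$.

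**Case (ii).** First let $S$ be a cograph, and fix a cotree. For a node $z$, let $d(z)$ be its depth and $V_z$ its set of leaves. For an internal node $z$, let $\chi_z$ be the indicator of the leaves below its left child. Set
$$a=\sum_{z\text{ join}}M^{-d(z)}\chi_z,$$
and let the columns of $N$ be $M1_V$ and the vectors $M^{-d(z)}\chi_z$ for union nodes $z$.

Suppose $r$ contains an edge $ij$, whose lowest common ancestor is the join node $z$. We have $\chi_{z'}(i)=\chi_{z'}(j)$ unless $z'$ is $z$ or a descendant of $z$. Hence $|a_i-a_j|\ge M^{-d(z)}(1-n/M)$, while rows $i$ and $j$ of $N$ are at distance at most $\sqrt n\,M^{-d(z)-1}$. By Cauchy–Schwarz, $q_r\ge(M-n)^2/n$ for $M>n$.

Now suppose $r$ contains no edge, so that $r$ meets at most one subtree of each join node. We claim that, on $r$, each $1_{V_z}$ is a linear combination of $1_V$ and the vectors $\chi_{z'}$ for union nodes $z'$ strictly above $z$. This follows by induction from the root. Let $z'$ be the parent of $z$.

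- If $z'$ is a union node, then $1_{V_z}$ equals $\chi_{z'}$ or $1_{V_{z'}}-\chi_{z'}$.
- If $z'$ is a join node, then on $r$ the vector $1_{V_z}$ equals $0$ or $1_{V_{z'}}$.

The coefficients do not depend on $M$. For a join node $z$, the vector $\chi_z$ agrees on $r$ with $0$ or $1_{V_z}$. Thus $M^{-d(z)}\chi_z$ agrees on $r$ with a combination of the columns of $N$ with coefficients $O(1/M)$, and $q_r=O(M^{-2})$.

Finally, to add a singleton $\{i\}$ to $S$, set $a_i=1$ and replace row $i$ of $N$ by zero. This makes $q_r=\infty$ when $i\in r$ and changes no other $q_r$. ∎

### A.2 Proof of Theorem 2

Let $\Pi=\{12,23,34\}$ and $\bar\Pi=\{13,14,24\}$. Both are paths through all four vertices. We need the following lemma, proved in Appendix A.3.

**Lemma 1.** *Let $w$ be a unit vector, and let $v_1,\dots,v_4$ be pairwise linearly independent. Let $s_e$ be the distance from $w$ to the plane $L_e$, and put $\sigma=\min_{e\in\bar\Pi}s_e$ and $\delta=\max_{e\in\Pi}s_e$. Then $\sigma^6\le34\,\delta^2$.*

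Use the representation (2) with $\|D\|_F=1$. We must show that
$$\eta:=\sum_{e\in\Pi}(1-J_e)+\sum_{e\in\bar\Pi}J_e\ge0.001.$$
All six terms are nonnegative. After changing the sign of $D$ if necessary, $\lambda=\|D\|_{\rm op}$ is an eigenvalue, with unit eigenvector $w$. Since $P_{12}DP_{12}$ has rank at most two, we have $1-\eta\le J_{12}\le2\lambda^2$.

For every pair $e$,
$$1-J_e\ge1-\|P_eD\|_F^2=\|(I-P_e)D\|_F^2\ge\lambda^2s_e^2.$$
If $s_e^2<1/2$, the unit vector $u=P_ew/|P_ew|$ satisfies $u^\top Du\ge\lambda(1-s_e^2)-\lambda s_e^2$, so $J_e\ge\lambda^2(1-2s_e^2)^2$. Lemma 1 now gives
$$\eta\ge\lambda^2\Big(\frac{\sigma^6}{34}+\max(1-2\sigma^2,0)^2\Big).$$
The first term in the parentheses exceeds $0.003$ if $\sigma^2\ge0.47$, and the second does otherwise. Hence $\eta\ge0.0015(1-\eta)$, which implies $\eta\ge0.001$.

If $\Gamma$ is not a cograph, place this function on an induced four-vertex path of $\Gamma$. It is concave and has $\rho(\mathcal F(\Gamma))=-0.001$. If $\Gamma$ is a cograph, Theorem 1 applies. ∎

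### A.3 Proof of Lemma 1

We may assume $\sigma>0$ and $|v_i|=1$. Let $\bar v_i$ be the component of $v_i$ orthogonal to $w$. Then $|\bar v_i|$ equals the distance from $w$ to the line $\mathbb Rv_i$, so $\sigma\le|\bar v_i|\le1$.

Let $m_{ij}$ be the sine of the angle between $v_i$ and $v_j$, and define $\bar m_{ij}$ likewise from $\bar v_i$ and $\bar v_j$. Computing the volume spanned by $w,v_i,v_j$ in two ways gives
$$s_{ij}m_{ij}=|\bar v_i|\,|\bar v_j|\,\bar m_{ij}.$$
Thus $\bar m_e\ge\sigma m_e$ on $\bar\Pi$, and $\bar m_e\le\delta\sigma^{-2}m_e$ on $\Pi$.

Both $m$ and $\bar m$ are Euclidean distances, because $m_{ij}^2=\frac12\|v_iv_i^\top-v_jv_j^\top\|_F^2$. The Laplacians of $\Pi$ and $\bar\Pi$ have the same kernel, and both have nonzero eigenvalues $2-\sqrt2$, $2$ and $2+\sqrt2$. Each is therefore at most $\kappa=3+2\sqrt2$ times the other in the semidefinite order. It follows that
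$$\sigma^2\sum_{\bar\Pi}m_e^2\le\sum_{\bar\Pi}\bar m_e^2\le\kappa\sum_\Pi\bar m_e^2\le\frac{\kappa\delta^2}{\sigma^4}\sum_\Pi m_e^2\le\frac{\kappa^2\delta^2}{\sigma^4}\sum_{\bar\Pi}m_e^2.$$
Since $m_e>0$ and $\kappa^2<34$, the lemma follows. ∎

## B Proofs for Section 3.2

### B.1 Proof of Theorem 3

The lower bound follows from Theorem 1, applied to $\rho$ and to $-\rho$ with $V$ added as a region. For the upper bound we use two lemmas, proved in Appendices B.2 and B.3.

**Lemma 2.** *For each $k\ge2$, there are an integer $d\ge k+2$ and a quadratic form $\psi$ on symmetric $d\times d$ matrices with the following property. Let $D$ be a symmetric $n\times n$ matrix, let $G$ be a $d\times n$ standard Gaussian matrix with rows $g_1,\dots,g_d$, and put*
$$\xi=(g_1^\top Dg_2)(g_3^\top Dg_4).$$
*Then $\mathbb E|\xi|\le\|D\|_F^2$. Moreover, for every $k$-dimensional subspace $L\subseteq\mathbb R^n$,*
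$$\|PDP\|_F^2=\mathbb E[\xi\,\psi(Q)],$$
*where $P$ and $Q$ are the orthogonal projections onto $L$ and $GL$.*

**Lemma 3.** *Let $f$ be a homogeneous quartic polynomial on a finite-dimensional Euclidean space. There is a constant $C(f)$ such that, for all $n$, all distinct points $x_1,\dots,x_n$ and all weights $\rho$,*
$$\Big|\sum_{i<j}\rho_{ij}\frac{f(x_i-x_j)}{|x_i-x_j|^4}\Big|\le C(f)\,\|\rho\|_{\rm co}.$$

Use (2) and Lemma 2 with $k=2$, and write $Q^e$ for the projection onto $GL_e$. The same matrix $G$ serves for all pairs, so
$$\sum_e\rho_eJ_e=\mathbb E\Big[\xi\sum_e\rho_e\psi(Q^e)\Big].\tag{4}$$

Almost surely, the vectors $Gv_i$ are pairwise linearly independent. Let $x_i$ be the projection onto the line $\mathbb RGv_i$, viewed as a point in the space of symmetric $d\times d$ matrices with the Frobenius norm. The matrix $X=x_i-x_j$ has trace zero, and its range is the plane $GL_{ij}$. Its two nonzero eigenvalues are therefore opposite, and
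$$Q^{ij}=\frac{2X^2}{\|X\|_F^2}.$$
Hence $\psi(Q^{ij})=f(X)/\|X\|_F^4$ for the quartic $f(X):=4\psi(X^2)$, which does not depend on $n$.

By Lemma 3, the inner sum in (4) is at most $C(f)\|\rho\|_{\rm co}$ in absolute value. Since $\mathbb E|\xi|\le J_V$, we obtain
$$\Big|\sum_e\rho_eJ_e\Big|\le C(f)\,\|\rho\|_{\rm co}\,J_V.$$
This proves the theorem with $K=C(f)$. ∎

### B.2 Proof of Lemma 2

By independence, $\mathbb E|\xi|=(\mathbb E|g_1^\top Dg_2|)^2\le\mathbb E(g_1^\top Dg_2)^2=\|D\|_F^2$.

Let the columns of $O$ form an orthonormal basis of $L$. Put $A=O^\top DO$ and $z_a=O^\top g_a$. The $z_a$ are independent standard Gaussian vectors in $\mathbb R^k$, and
$$\|PDP\|_F^2=\operatorname{tr}(A^2),\qquad Q_{ab}=z_a^\top\Big(\sum_{j=1}^dz_jz_j^\top\Big)^{-1}z_b.$$
The vectors $(I-P)g_a$ are centered, mutually independent, and independent of $z=(z_1,\dots,z_d)$. Since $\xi$ is linear in each of $g_1,\dots,g_4$,
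$$\mathbb E[\xi\mid z]=(z_1^\top Az_2)(z_3^\top Az_4).$$
Consequently,
$$F_1(A):=\mathbb E[\xi\,Q_{12}Q_{34}]\qquad\text{and}\qquad F_2(A):=\mathbb E[\xi\,Q_{13}Q_{24}]$$
are quadratic forms in $A$ that depend only on $k$ and $d$.

Applying one orthogonal map to all the $z_a$ changes neither their law nor $Q$. So $F_1$ and $F_2$ are invariant under orthogonal conjugation. They are thus symmetric quadratic forms in the eigenvalues of $A$, and lie in the two-dimensional span of $(\operatorname{tr}A)^2$ and $\operatorname{tr}(A^2)$.

We show that they are linearly independent for large $d$. By the law of large numbers, $dQ_{ab}\to z_a^\top z_b$ almost surely as $d\to\infty$. Also $|Q_{ab}|\le\sqrt{Q_{aa}Q_{bb}}$, and $Q_{aa}$ has the $\operatorname{Beta}(\frac k2,\frac{d-k}2)$ distribution, so
$$\mathbb E(dQ_{aa})^\ell=\prod_{j=0}^{\ell-1}\frac{d(k+2j)}{d+2j}\le\prod_{j=0}^{\ell-1}(k+2j).$$
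These bounds give uniform integrability, and hence
$$d^2F_1(A)\to\mathbb E\big[(z_1^\top Az_2)(z_3^\top Az_4)(z_1^\top z_2)(z_3^\top z_4)\big]=(\operatorname{tr}A)^2,$$
$$d^2F_2(A)\to\mathbb E\big[(z_1^\top Az_2)(z_3^\top Az_4)(z_1^\top z_3)(z_2^\top z_4)\big]=\operatorname{tr}(A^2).$$
For some $d$ depending only on $k$, we can therefore write $\operatorname{tr}(A^2)=\beta_1F_1(A)+\beta_2F_2(A)$. Take $\psi(Q)=\beta_1Q_{12}Q_{34}+\beta_2Q_{13}Q_{24}$. ∎

### B.3 Proof of Lemma 3

Let $u$ be uniform on the unit sphere. We first find a bounded function $\phi$ on the sphere such that
$$\mathbb E\big[\phi(u)\,|\langle u,y\rangle|\big]=f(y)\,\mathbb E|\langle u,y\rangle|\qquad\text{for all unit vectors }y.\tag{5}$$
This is a case of the classical inversion of the cosine transform, which we verify directly. By polarization and linearity, we may assume $f(y)=\langle a,y\rangle^4$ with $|a|=1$.

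Let $g$ be a standard Gaussian vector, let $Z=\langle g,y\rangle$, and let $h(t)=t^4-6t^2+3$ be the fourth Hermite polynomial. Then
$$\mathbb E[h(\langle g,a\rangle)\mid Z]=\langle a,y\rangle^4h(Z),\qquad\mathbb E\big[h(Z)|Z|\big]=(8-12+3)\,\mathbb E|Z|=-\mathbb E|Z|.$$
Write $g=\ell u$, with $\ell=|g|$ independent of $u$. Then (5) holds with $\phi(u)=-\mathbb E_\ell[\ell\,h(\ell\langle u,a\rangle)]/\mathbb E\ell$, which is a polynomial in $u$.

Next we split the points by random hyperplanes, as in iterated tessellations [17]. Choose $B>\max_i|x_i|$. For $t=1,2,\dots$, draw independent hyperplanes $\{x:\langle u_t,x\rangle=b_t\}$, with $u_t$ uniform on the sphere and $b_t$ independently uniform on $[-B,B]$. Let $t(ij)$ be the index of the first hyperplane separating $x_i$ from $x_j$; it is almost surely finite.

Given its normal $u$, a hyperplane separates these points with probability $|\langle u,x_i-x_j\rangle|/(2B)$. The density of $u_{t(ij)}$ is proportional to this quantity, so (5) gives
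$$\mathbb E\,\phi(u_{t(ij)})=\frac{f(x_i-x_j)}{|x_i-x_j|^4}.$$

For any set $I$ of indices, $\Gamma_I:=\{ij:t(ij)\in I\}$ is a cograph. Indeed, given two or more vertices, consider the first hyperplane that splits them. All pairs across this split have the same value of $t(ij)$, so either all or none of them are edges.

Grouping the indices $t$ by the sign of $\rho(\Gamma_{\{t\}})$ now shows that, almost surely,
$$\Big|\sum_{i<j}\rho_{ij}\phi(u_{t(ij)})\Big|\le\|\phi\|_\infty\sum_t|\rho(\Gamma_{\{t\}})|\le2\|\phi\|_\infty\|\rho\|_{\rm co}.$$
Taking expectations proves the lemma with $C(f)=2\|\phi\|_\infty$. ∎

## C Proofs for Section 3.3

Call a vertex-disjoint union of complete bipartite graphs a *layer*. We use a standard centroid decomposition.

**Lemma 4.** *The edges of a cograph on $n$ vertices can be partitioned into at most $\lceil\log_{3/2}n\rceil$ layers.*

*Proof.* Descend the cotree through larger children until first reaching a node $z$ with $|V_z|\le2n/3$. Then $|V_z|>n/3$. Every vertex outside $V_z$ is adjacent to all or none of $V_z$, so the edges leaving $V_z$ form one complete bipartite graph. Repeat on the cographs induced by $V_z$ and its complement. Each round produces one layer and multiplies the size of every nonsingleton part by at most $2/3$. ∎

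### C.1 Proof of Corollary 3

For a layer $\bigcup_tA_t\times B_t$, take independent uniform signs $\epsilon_t$, and put $x=\sum_t\epsilon_t1_{A_t}$ and $y=\sum_t\epsilon_t1_{B_t}$. The weight of the layer is $\mathbb E\,x^\top Wy$, so its absolute value is at most $\|W\|_{\infty\to1}$. Lemma 4 gives the upper bound.

For the lower bound, take sign vectors $x,y$ attaining $\|W\|_{\infty\to1}$, and classify the vertices by $(x_i,y_i)$. We have
$$x^\top Wy=2\rho(\Gamma_+)-2\rho(\Gamma_-),\qquad\text{where }\Gamma_\pm=\{ij:x_iy_j+x_jy_i=\pm2\}.$$
Each of $\Gamma_\pm$ is a disjoint union of two cliques and a complete bipartite graph, and hence a cograph.

The last assertion follows from Theorem 3 and $\|W\|_{\infty\to1}\le n\|W\|_{\rm op}$. ∎

### C.2 Proof of Proposition 1

We use the unique disjointness matrix and its semidefinite factorization [9]. Let $V=A\cup B$, where $A$ and $B$ are disjoint copies of $\{0,1\}^\ell$, so that $n=2^{\ell+1}$. For $a\in A$ and $b\in B$, put $\rho_{ab}=-1$ if $a^\top b=0$, and $\rho_{ab}=3^\ell$ if $a^\top b=1$. All other weights are zero. Exactly $3^\ell$ pairs have negative weight.

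In $\mathbb R^{\ell+1}\oplus\mathbb R^{\ell+1}$, take $v_a=((1,a),0)$ and $v_b=(0,(1,-b))$, and let $D$ exchange the two summands. Then
$$\|D\|_F^2=2(\ell+1),\qquad\|P_{ab}DP_{ab}\|_F^2=\frac{2(1-a^\top b)^2}{(1+|a|^2)(1+|b|^2)}.$$
Embed this space in $\mathbb R^n$, extend $D$ by zero, and perturb the vectors to a basis. By continuity and (2), $c(\rho)\ge3^\ell/(\ell+1)^3$.

A cograph of negative weight contains no pair with $a^\top b=1$. Kaibel and Weltge [14, proof of Theorem 1] show that a rectangle $A'\times B'$ with no such pair contains at most $2^\ell$ pairs with $a^\top b=0$. The number of negative pairs in such a rectangle is therefore at most
$$\min(2^\ell,|A'||B'|)\le2^{\ell/2}\,\frac{|A'|+|B'|}2.$$
The edges of a layer that run between $A$ and $B$ form vertex-disjoint rectangles. Each layer of the cograph thus has at most $2^{\ell/2}n/2=2^{3\ell/2}$ negative pairs. By Lemma 4,
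$$1\le\max_{\Gamma\ {\rm cograph}}(-\rho(\Gamma))=O(\ell\,2^{3\ell/2}).$$
Since $\log_23-\frac32>0.08$, the claim holds for all large $\ell$. ∎

## D Proof of Theorem 4

Given a graph $E$ on $\{1,\dots,n\}$ and an integer $t\ge0$, it is NP-complete to decide whether $E$ contains a cograph with more than $t$ edges [7]. Assume $n\ge4$, and put
$$\epsilon=\frac{272^{-n^2}}{8n},\qquad M=\frac{n^2}{\epsilon^2}.$$
Add a vertex $0$, and use the following regions and weights:

- each set $T$ consisting of $0$ and four other vertices, with weight $M$;
- each pair in $E$, with weight $-1$;
- each other pair in $\{1,\dots,n\}$, with weight $M$;
- the singleton $\{0\}$, with weight $t+\frac12-M\binom n4$.

This instance has polynomial size, and
$$\sum_r\rho_rJ_r=M\sum_T(J_T-J_0)+M\sum_{e\notin E}J_e+\Big(t+\frac12\Big)J_0-\sum_{e\in E}J_e.\tag{6}$$

If $\Gamma\subseteq E$ is a cograph with $|\Gamma|>t$, then the forebears of $\{0\}$ and $\Gamma$ together have weight $t+\frac12-|\Gamma|<0$. By Theorem 1, $H$ is not concave.

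Conversely, suppose that (6) is negative for some $\Sigma\in\mathbb S_R$ and some $\Delta$. Let $J^*=\max_TJ_T$. Then $J^*>0$, and $M(J^*-J_0)\le\sum_{e\in E}J_e\le n^2J^*/2$, so $J^*\le2J_0$. Rescale $\Delta$ so that $J_0=1$. It follows that
$$J_T-1\le\epsilon^2\quad\text{for all }T,\qquad J_e\le\epsilon^2\quad\text{for all }e\notin E.$$

Apply (2) to a block $\Sigma_T$, and let $w=v_0/|v_0|$. Then $P_0DP_0=\pm ww^\top$ and $\|D-P_0DP_0\|_F^2=J_T-1\le\epsilon^2$. For every pair $e\subseteq T\setminus\{0\}$, this gives
$$|\sqrt{J_e}-\gamma_e|\le\epsilon,\qquad\text{where }\gamma_e:=|P_ew|^2<1.\tag{7}$$
The number $\gamma_e$ is determined by $\Sigma_{\{0\}\cup e}$, so it does not depend on $T$.

Put $q_e=\gamma_e/(1-\gamma_e)$. We claim that, for any path $\Pi$ through four vertices of $\{1,\dots,n\}$, with complement $\bar\Pi$ on those vertices,
$$\min_{e\in\Pi}q_e\le271\max_{e\in\bar\Pi}q_e.\tag{8}$$
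If the right side vanishes, all four vectors are orthogonal to $w$, and the left side vanishes too. Otherwise, note that
$$q_e=\max_{0\ne v\in L_e}\frac{\langle w,v\rangle^2}{|v-\langle w,v\rangle w|^2}.$$
Stretching the vectors in the direction $w$ multiplies every $q_e$ by the same factor, so we may assume $\max_{\bar\Pi}q_e=1$. In Lemma 1 we have $s_e^2=1/(1+q_e)$, and hence $\sigma^2=1/2$. The lemma gives $\delta^2\ge1/272$, which is (8).

Let $\theta_j=272^{-j}/(2n)$. There are fewer than $n^2$ pairs, so one of the intervals $(\theta_{j+1},\theta_j]$ with $0\le j<n^2$ contains no $q_e$. By (8), the graph $\Gamma=\{e:q_e>\theta_j\}$ has no induced path on four vertices, and is thus a cograph.

For $e\notin E$, inequality (7) gives $\gamma_e\le2\epsilon$, so $q_e\le4\epsilon=\theta_{n^2}$. Hence $\Gamma\subseteq E$. For $e\notin\Gamma$, we have $\gamma_e\le q_e\le1/(2n)$. Using the negativity of (6), and then (7),
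$$t+\frac12<\sum_{e\in E}J_e\le|\Gamma|(1+\epsilon)^2+\frac{n^2}2\Big(\frac1{2n}+\epsilon\Big)^2<|\Gamma|+\frac12.$$
Therefore $|\Gamma|>t$. ∎

## E Proof of Theorem 5

We use two standard results.

- **Warren's bound** (see [10]). If $h\ge N$, then $h$ real polynomials of degree at most $\ell$ in $N$ variables realize at most $(8e\ell h/N)^N$ sign patterns in $\{-,0,+\}^h$.
- **Dudley's bound** (see [20, Section 8.3]). If $\mathcal T$ is a family of subsets of an $m$-element set with VC dimension at most $h$, where $h\ge1$, and $\rho$ consists of independent uniform signs, then $\mathbb E\max_{T\in\mathcal T}|\rho(T)|\le C\sqrt{mh}$ for a universal constant $C$.

**Upper bound.** Take $d$ and $\psi$ from Lemma 2, and let $B$ bound $|\psi|$ on orthogonal projections. Let $y=(y_1,\dots,y_n)$ range over the tuples of vectors in $\mathbb R^d$ in which any $k$ are linearly independent. Write $Q^r(y)$ for the projection onto $\operatorname{span}\{y_i:i\in r\}$. As in (4), Lemma 2 gives
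$$c(\rho)\le\sup_y\Big|\sum_r\rho_r\psi(Q^r(y))\Big|.$$
Let $\mathcal T$ consist of the sets $\{r:\psi(Q^r(y))>t\}$, over all such $y$ and all real $t$. It includes the set of all $m$ regions. Writing $\psi=-B+\int_{-B}^B1\{\psi>t\}\,dt$, we obtain
$$c(\rho)\le3B\max_{T\in\mathcal T}|\rho(T)|.$$

Multiply the inequality $\psi(Q^r(y))>t$ by the square of the Gram determinant of $(y_i)_{i\in r}$. The result is a polynomial inequality of degree at most $4k+1$ in the $N=dn+1$ variables $(y,t)$. If $\mathcal T$ shatters $h\ge N$ regions, Warren's bound gives
$$2^{h/N}\le8e(4k+1)\,h/N.$$
The VC dimension of $\mathcal T$ is therefore $O_k(n)$, and Dudley's bound yields $\mathbb E\,c(\rho)\le b_k\sqrt{mn}$.

**Lower bound.** The argument is in the spirit of Erdős and Spencer [8]. Fix $A\subseteq V$ with $|A|=\lfloor n/2\rfloor$. For $i\in A$, let $\zeta_i$ be the sum of $\rho_r$ over the regions with $r\cap A=\{i\}$. It is a sum of $\binom{\lceil n/2\rceil}{k-1}$ independent signs. Put $U=\{i\in A:\zeta_i<0\}$. Theorem 1 gives
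$$c(\rho)\ge-\sum_{r:\,r\cap U\ne\emptyset}\rho_r,$$
by case (ii) if $U$ is nonempty, and by case (i) with $S=\{V\}$ otherwise.

The weights of the regions with $|r\cap A|\ge2$ are independent of $U$, so they contribute zero in expectation. By Khintchine's inequality,
$$\mathbb E\,c(\rho)\ge\frac12\sum_{i\in A}\mathbb E|\zeta_i|\ge\frac{\lfloor n/2\rfloor}{2\sqrt2}\binom{\lceil n/2\rceil}{k-1}^{1/2}\ge a_k\sqrt{n\binom nk}$$
for a suitable $a_k>0$. ∎
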